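# Optimal sketching dimensions for hypothesis tests in linear mixed models

Claude

*Autonomous unpublished manuscript*

Marker sketching shrinks the genotype matrix of a linear mixed model (LMM) before the genetic relationship matrix (GRM) is formed. We determine how many sketched markers are needed to test between two fully specified Gaussian LMMs on $n$ individuals while adding at most $\epsilon$ to the sum of the two error probabilities. If the genetic and residual variances do not move in opposite directions, $O(r/\epsilon)$ Gaussian columns suffice for every genotype matrix, where $r\le n$ is an effective rank of the GRM. No data-oblivious sketch improves this order in the worst case over real matrices. If the variances move in opposite directions and the fixed effects agree, as in a heritability test, the worst-case dimension is $\Theta(n^2/\epsilon^2)$ for large $n$ and small $\epsilon$. We also show that a sample sketch chosen independently of the tested covariate must keep $(1-O(\epsilon))n$ rows.

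[Formal statements and proofs are in the Supplemental Material below.]

Association studies use LMMs to account for relatedness and population structure, and much of the cost lies in forming and factoring the GRM. Random projections reduce this cost. Tan et al. (2018) bounded their effect on parameter estimates. Burch et al. (2024) introduced MaSk-LMM, which sketches both markers and samples, and gave a guarantee for testing.

According to their main text, Theorem 4 of Burch et al. shows that marker sketching raises the error probability of a binary test by at most $\epsilon$, with a sketch dimension that is linear in $n$ and depends on $\epsilon$. They also report that the dependence on $n$ is tight, and they leave sample sketching open. Our comparisons are with this summary, which does not specify the dependence on $\epsilon$. We did not have access to the formal statement in their supplement.

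Several other lines of work are relevant. Effective dimensions govern sketched ridge regression (Avron et al. 2017), and divergence bounds are known for Gaussian processes with approximate kernels (Daskalakis et al. 2022). In discriminant analysis, margin arguments (Mammen and Tsybakov 1999) make the excess error nearly quadratic in the error of the discriminant. Cai and Zhang (2021) prove this for quadratic rules, assuming bounded eigenvalues and a bounded density. Corrections for the dimension bias of such rules are also known (Yang and Cheng 2018).

This work finds the optimal worst-case sketch dimension in both $n$ and $\epsilon$, with no eigenvalue or density assumptions. The main algorithmic step is a scalar correction to the sketched likelihood ratio, computed from held-out columns of the sketch.

## Results

The *advantage* of a test is one minus the sum of its two error probabilities. Its *loss* is the amount by which its advantage falls short of that of the best test on the unsketched data. Two hypotheses are *opposed* if one has strictly larger genetic variance and strictly smaller residual variance. Otherwise they are *aligned*. Aligned pairs include every test of fixed effects, of one variance component, or of overall scale. Table 1 summarizes the results.

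**Table 1.** Worst-case sketch dimension for a small loss $\epsilon$ ($s$ sketched markers, $s_1$ sketched samples)

| Hypotheses | Genotype matrix | Dimension | Theorem |
|---|---|---|---|
| Aligned | Effective rank at most $r$, $2\le r\le n$ | $s=\Theta(r/\epsilon)$ | 1, 2 |
| Opposed$^a$ | Spread spectrum$^b$ | $s=O(n\epsilon^{-1}\log^2\epsilon^{-1})$ | 1 |
| Opposed$^a$, equal fixed effects | Arbitrary, $n$ large | $s=\Theta(n^2/\epsilon^2)$ | 3 |
| Fixed effects only | Any given matrix | $s_1\ge(1-4.2\epsilon)n$ | 4 |

$^a$Constants depend on the variance components. $^b$As in Theorem 1(b), with $f$ constant.

### Theoretical guarantees

For aligned pairs, Algorithm 1 with $s$ Gaussian columns keeps at least a fraction
$$1-Cr/s$$
of the optimal advantage, where $C$ is an absolute constant (Theorem 1). This strengthens the guarantee of Burch et al. for such pairs in three ways.

1. The number of individuals is replaced by the effective rank $r$. For example, if the GRM has eigenvalues of order $n/i^2$ and the variances are of constant order, then $r$ is of order $\sqrt n$.
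2. The dependence on the accuracy is $1/\epsilon$, which is optimal.
3. The error is relative, so the bound remains informative for weak signals.

Theorem 1 also covers opposed pairs, with $r$ replaced by an explicit function of the spectrum and with a squared logarithmic factor. The correction in Algorithm 1 is needed: on aligned pairs, the uncorrected likelihood ratio test can fail completely when $2n\le s=o(n^{3/2})$ (Proposition 1).

### Lower bounds

Every oblivious sketch needs $\Omega(r/\epsilon)$ columns in the worst case, even for fixed effects (Theorem 2). For fixed effects, unrestricted genotype matrices and $s\ge n$, we find the minimax loss exactly. It is governed by the real analogue of the Beta law of Reed et al. (1974).

For opposed pairs, a linear dimension is not enough in general. With $s=o(n^2)$, any sketched test does no better than guessing, asymptotically, on some matrix for which the unsketched test is almost always right (Theorem 3). Thus, when the phenotype comes from the true model and the test sees the genotypes only through the sketch, a linear bound cannot hold for all pairs. The hard instance has independent Gaussian genotypes. There the information on heritability lies in the small off-diagonal entries of the GRM (Visscher et al. 2014), which the sketching noise overwhelms.

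### Sample sketching

The question left open by Burch et al. has a negative answer in this setting (Theorem 4). For every genotype matrix, a sample sketch with $s_1$ rows loses at least $0.24(1-s_1/n)$ on some covariate. Gaussian sketches attain this order when the phenotypic covariance is well conditioned. Without that condition, an oblivious sketch that drops one dimension can destroy the test. Related efficiency losses are known for sketched least squares (Raskutti and Mahoney 2016).

## Discussion

The cost of marker sketching depends on the hypotheses. For aligned pairs, the genetic and residual changes in the covariance add up, so the sketching error is small relative to the signal. For opposed pairs the two changes can nearly cancel, while the sketching error remains.

The results have limitations. They concern two fully specified hypotheses and weight both errors equally, so they do not address estimated nuisance parameters or genome-wide significance levels. The lower bounds allow real-valued genotypes and covariates, and those for marker sketching allow arbitrarily many markers. For unrelated individuals $r$ is of order $n$, so sublinear sketches require a structured GRM. We do not know whether the logarithmic factor for opposed pairs is necessary.

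## Methods

### Mixed-model testing

Let $Z\in\mathbb R^{n\times m}$ be the genotype matrix and $K=ZZ^\top/m$ the GRM. Under hypothesis $j\in\{0,1\}$,
$$y=X\beta_j+m^{-1/2}Zu+e,\qquad u\sim\mathcal N(0,a_jI),\quad e\sim\mathcal N(0,b_jI),$$
where $u$ and $e$ are independent, $a_j\ge0$ and $b_j>0$. Hence $y\sim P_j=\mathcal N(\mu_j,V_j)$, with $\mu_j=X\beta_j$ and $V_j=a_jK+b_jI$.

Label the hypotheses so that $a_1\ge a_0$, with $b_1\ge b_0$ if $a_1=a_0$. The pair is then aligned exactly when $b_1\ge b_0$. It is an *association pair* if $(a_0,b_0)=(a_1,b_1)$. Put
$$\mu=\mu_1-\mu_0,\qquad \alpha=a_1-a_0,\qquad \Delta=V_1-V_0,\qquad \bar b=\max(1,b_0/b_1).$$
For $t\in[0,1]$, let $a_t$, $b_t$ and $V_t$ be the linear interpolations. For an opposed pair, $\Delta=\alpha(K-\nu_0I)$, where $\nu_0=(b_0-b_1)/\alpha$.

A random matrix $S\in\mathbb R^{m\times s}$ is an *oblivious sketch* if it is drawn without reference to $Z$ or $y$. A *sketched test* is a possibly randomized function of $(S,ZS,y)$ and of the parameters $(\mu_j,a_j,b_j)$. Its advantage $\mathrm{Adv}$ is averaged over $S$. The optimal advantage is the total variation distance $\mathrm{Adv}^*=\mathrm{TV}(P_0,P_1)$, and $\mathrm{Loss}=\mathrm{Adv}^*-\mathrm{Adv}$.

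We assume $a_1K\ne0$, since otherwise the GRM plays no role. With $\tau=\min_j b_j/a_j$ and $H=K(K+\tau I)^{-1}$, define
$$d=\operatorname{tr}H,\qquad r=\frac{(\operatorname{tr}H)^2}{\operatorname{tr}H^2},\qquad d_*=1+d+\max_{0\le t\le1}\frac{(\operatorname{tr}\alpha KV_t^{-1})^2}{\|\Delta V_t^{-1}\|_F^2}.\tag{1}$$
The last term is $0$ if $\alpha=0$, and $\infty$ if $\alpha>0$ and $\Delta=0$. Note that $\max(1,d)\le r\le\operatorname{rank}Z$.

### The corrected test

The log-determinant in the likelihood ratio is an integral along the path $V_t$, as in path sampling (Gelman and Meng 1998). We recenter its integrand with an independent half of the sketch.

**Algorithm 1: Corrected sketched test**

1. **Input:** $ZS$, where $S$ has $s\ge2$ columns and independent $\mathcal N(0,1/s)$ entries; $y$; both parameter sets.
2. Let $g_i$ be column $i$ of $\sqrt{s/m}\,ZS$, and let $k=\lfloor s/2\rfloor$. The $g_i$ are independent $\mathcal N(0,K)$ vectors.
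3. Set $\hat K=\frac1k\sum_{i\le k}g_ig_i^\top$ and $\hat K'=\frac1k\sum_{k<i\le2k}g_ig_i^\top$.
4. Set $\hat V_t=a_t\hat K+b_tI$ and $\hat Q_t=\hat V_t^{-1}(\hat V_1-\hat V_0)\hat V_t^{-1}$.
5. Let $\hat L$ be the log density ratio of $\mathcal N(\mu_1,\hat V_1)$ to $\mathcal N(\mu_0,\hat V_0)$ at $y$.
6. **Output:** hypothesis 1 if and only if
$$T=\hat L-\frac12\int_0^1a_t\operatorname{tr}\big(\hat Q_t(\hat K'-\hat K)\big)\,dt>0.$$

In an eigenbasis of $\hat K$, the integral reduces to elementary scalar integrals. For $s\le n$, a thin singular value decomposition therefore gives $T$ in $O(ns^2)$ operations. The *plug-in test* uses all $s$ columns in $\hat K$ and omits the correction.

# Supplemental Material

## 1 Preliminaries

We write $\|\cdot\|$ for the spectral or Euclidean norm, and $\Phi$ and $\phi$ for the standard normal distribution function and density. A *quadratic* is a polynomial of degree at most two.

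**Fact 1.** Let $z$ be standard normal and $U=\mathbb EU+\frac12(z^\top Bz-\operatorname{tr}B)+v^\top z$, with $B$ symmetric. Then $\sigma^2=\operatorname{Var}U=\frac12\|B\|_F^2+\|v\|^2$, and:

- (a) $\mathbb Ee^U\le\exp(\mathbb EU+\sigma^2)$ if $\|B\|\le1/2$;
- (b) $\mathbb P(|U-\mathbb EU|>x)\le3e^{-x/(3\sigma)}$;
- (c) $\mathbb P(\pm(U-\mathbb EU)\ge\sigma/16)\ge1/256$ for either sign.

Part (a) follows from the Gaussian integral and $-\log(1-x)-x\le x^2$ for $x\le1/2$. Part (b) applies (a) to $\pm(U-\mathbb EU)/(3\sigma)$. For (c), the fourth central moment is at most $15\sigma^4$. By Hölder's inequality, the positive and negative parts of $U-\mathbb EU$ each have mean at least $\sigma/8$, and the Paley–Zygmund inequality applies.

**Fact 2.** Let $\hat\Sigma$ be the empirical second-moment matrix of $k$ independent $\mathcal N(0,\Sigma)$ vectors. Then $\mathbb E\|\hat\Sigma-\Sigma\|_F^2=((\operatorname{tr}\Sigma)^2+\operatorname{tr}\Sigma^2)/k$. If $\|\Sigma\|\le1$ and $\operatorname{tr}\Sigma\le k$, then $\mathbb E\|\hat\Sigma-\Sigma\|^2\le C\operatorname{tr}\Sigma/k$ (Koltchinskii and Lounici 2017).

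**Fact 3** (Devroye et al. 2018). For positive definite $\Sigma_0,\Sigma_1$ and $F=\min(1,\|\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}-I\|_F)$,
$$F/100\le\mathrm{TV}\big(\mathcal N(0,\Sigma_0),\mathcal N(0,\Sigma_1)\big)\le3F/2.$$

**Fact 4.** If $\gamma$ is a Gaussian measure and $f$ is convex, then $t\mapsto\gamma(f\le t)$ is log-concave (Prékopa 1973). Every real random variable $W$ satisfies $\mathbb P(|W|\le t)\le Ct\int_0^{1/t}|\mathbb Ee^{i\xi W}|\,d\xi$ (Esseen 1966).

## 2 Marker sketching: upper bounds

**Theorem 1.** *Let $Z$ be any genotype matrix, $s\ge2$, and $\eta=d_*/s<\infty$. Algorithm 1 satisfies the following.*

*(a) For an aligned pair, $d_*\le3r$ and $\mathrm{Loss}\le C\eta\,\mathrm{Adv}^*$, where $C$ is absolute.*

*(b) For an opposed pair, $\mathrm{Loss}\le C\eta\log^2(e+1/\eta)\,\mathrm{Adv}^*$, where $C$ depends only on $b_0/b_1$. If a fraction $f>0$ of the eigenvalues of $K$ lie outside $(\nu_0/2,3\nu_0/2)$, then $d_*\le42n/f$.*

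We first show that the true log-likelihood ratio is rarely near zero, so that perturbing it has a second-order cost. We then bound the perturbation caused by the sketch. In this section, constants $c,C>0$ depend only on $\bar b$, which equals $1$ for aligned pairs.

Translate so that $\mu_0=0$, and write $z=V_0^{-1/2}y$ in an eigenbasis of $K$. Let $\lambda_i\ge1/\bar b$ be the eigenvalues of $V_1V_0^{-1}$, and put
$$x_i=1-1/\lambda_i,\qquad w=V_0^{1/2}V_1^{-1}\mu,\qquad q=\mu^\top V_1^{-1}\mu=\sum_i\lambda_iw_i^2.$$
With $\psi(\lambda)=\log\lambda-1+1/\lambda$, the log-likelihood ratio $L=\log(dP_1/dP_0)$ is
$$L=\sum_i\Big[\frac{x_i}2(z_i^2-1)+w_iz_i\Big]-\kappa,\qquad 2\kappa=q+\sum_i\psi(\lambda_i).\tag{2}$$
Here $\kappa=\mathrm{KL}(P_0\|P_1)$, and we may assume $\kappa>0$. We have $\psi(\lambda_i)\ge cx_i^2$ for all $i$, and $\psi(\lambda_i)\le x_i^2$ if $\lambda_i\le2$. In particular,
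$$\sum_ix_i^2\le C\kappa,\qquad\operatorname{Var}_0L\le C\kappa,\qquad\|\nabla^2L\|\le\bar b.\tag{3}$$
A subscript $j$ on an expectation or variance refers to $y\sim P_j$ with the sketch fixed. Hessians are taken in $z$. For aligned pairs, $L$ is convex.

**Lemma 1.** *For $u=c\min(1,\sqrt\kappa)$ with a suitable $c\le1$,*
$$P_0(L\le-u)\ge1/256,\qquad\mathrm{Adv}^*\ge u/C,\qquad P_0(L\ge u)\ge e^{-C(1+\kappa)}.$$

*Proof.* Let $\sigma^2=\operatorname{Var}_0L$. If all $\lambda_i\le2$, then $\sigma^2\ge\kappa$. Otherwise $\kappa\ge\psi(2)/2>0.09$. In both cases $\kappa+\sigma/16\ge c\sqrt\kappa$, so Fact 1(c) gives the first claim. The second follows from $\mathrm{Adv}^*=\mathbb E_0(1-e^L)_+$. The third has three cases.

If $\kappa\le2^{-10}$, then $\sigma/16-\kappa\ge\sqrt\kappa/32$, and Fact 1(c) applies.

Suppose $\kappa>2^{-10}$ and all $\lambda_i\le2$. Then $\mathrm{Adv}^*\ge c$. Since $\mathrm{Adv}^*=\mathbb E_1(1-e^{-L})_+$, the event $F=\{L\ge\mathrm{Adv}^*/2\}$ has $P_1(F)\ge\mathrm{Adv}^*/2$. Also,
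$$2\,\mathrm{KL}(P_1\|P_0)=\sum_i(\lambda_i^2w_i^2+\lambda_i-1-\log\lambda_i)\le2q+2\sum_ix_i^2\le C\kappa.$$
The data-processing bound $P_1(F)\log(1/P_0(F))\le\mathrm{KL}(P_1\|P_0)+\log2$ gives the claim.

Finally, suppose some eigenvalue, say $\lambda_1$, exceeds $2$. By Chebyshev's inequality, the terms with $i\ge2$ in (2) sum to at least $-C\sqrt\kappa$ with probability at least $1/2$. The first term is independent of them and is at least $z_1^2/4-1/2$ when $w_1z_1\ge0$. It therefore exceeds $1+\kappa+C\sqrt\kappa$ with probability at least $e^{-C'(1+\kappa)}$. ∎

**Lemma 2.** *Let $\gamma$ be a Gaussian measure and $f$ a quadratic with $\gamma(f\le-u)\ge p$, where $u,p>0$. Put $\ell=\log(e/p)$ and let $t>0$.*

*(i) If $f$ is convex, then $\gamma(|f|\le t)\le4\ell t/u$.*

*(ii) If $\gamma(f\ge u)\ge p$, then $\gamma(|f|\le t)\le C\ell(t/u)\log^2(e+u/t)$, whether or not $f$ is convex.*

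*Proof.* (i) We may assume that $t<u/2$ and that $f$ is nonconstant. The function $F(t)=\gamma(f\le t)$ is continuous and log-concave, so
$$F(t)-F(-t)\le\log\frac{F(t)}{F(-t)}\le\frac{2t}{u-t}\log\frac{F(-t)}{F(-u)}\le\frac{4t\ell}u.$$

(ii) Scale so that $u=1$. We may assume $t\le1/8$. Diagonalize to write $f=\sum_if_i(z_i)$, with independent standard normal $z_i$ and nonincreasing variances $\operatorname{Var}f_i$. Take $f_i$ centered for $i\ge2$. Put $g=f-f_1$, $\sigma^2=\operatorname{Var}g$ and $\theta=\ell+\log(1/t)$.

Suppose $\sigma\le1/(48\theta)$. Fact 1(b) gives $\gamma(|g|>1/8)\le3e^{-2\theta}\le pt/2$. Thus $f_1\le-7/8$ and $f_1\ge7/8$ each have probability at least $p/2$. One of $\pm f_1$ is convex. Condition on a value of $g$ with $|g|\le1/8$, and apply (i) with parameters $3/4$ and $p/2$. This yields $\gamma(|f|\le t)\le C\ell t+t$.

Suppose instead $\sigma>1/(48\theta)$. If $f_i(z)=bz^2/2+vz+\text{const}$, then
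$$|\mathbb Ee^{i\xi f_i}|^{-4}=(1+b^2\xi^2)\exp\Big(\frac{2v^2\xi^2}{1+b^2\xi^2}\Big)\ge1+2\xi^2\operatorname{Var}f_i.$$
The even-indexed and the odd-indexed terms each have total variance at least $\sigma^2/2$. Hence $|\mathbb Ee^{i\xi f}|\le(1+\sigma^2\xi^2)^{-1/2}\le\min(1,48\theta/\xi)$. Esseen's inequality gives $\gamma(|f|\le t)\le Ct\theta\log(1/t)$, and $\theta\le2\ell\log(1/t)$. ∎

Let $\Lambda(\omega)=1$ for aligned pairs and $\Lambda(\omega)=\log^2(e+1/\omega)$ for opposed pairs.

**Lemma 3.** *Let $D$ be a quadratic with*
$$|\mathbb E_0D|\le\omega(\sqrt\kappa+\kappa),\qquad\operatorname{Var}_0D\le\omega^2\kappa,\qquad\|\nabla^2D\|\le\omega.\tag{4}$$
*Then the test $\mathbf 1\{L+D>0\}$ has loss at most $C\omega^2\Lambda(\omega)\,\mathrm{Adv}^*$.*

*Proof.* For any deterministic test,
$$\mathrm{Loss}=\mathbb E_0\big[\,|e^L-1|\;\mathbf 1\{\text{the test differs from }\mathbf 1\{L>0\}\}\big]\le2\,\mathrm{Adv}^*.\tag{5}$$
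So we may assume that $\omega$ is positive and below a small constant. For our test, a disagreement implies $|L|\le|D|$.

By (3), there is a constant $\vartheta\in(0,1/8]$ with $\vartheta\|\nabla^2L\|\le1/8$ and $\vartheta\operatorname{Var}_0L\le\kappa/8$. Set
$$x=8\omega(\sqrt\kappa+\kappa),\qquad U_\pm=\vartheta L\pm(2+1/x)D.$$
On $\{|L|\le|D|\}$,
$$|e^L-1|\le|L|e^{|L|}\le|L|e^{-|L|/x}\big(e^{U_+}+e^{U_-}\big).\tag{6}$$
Since $\|\nabla^2D\|^2\le2\operatorname{Var}_0D$, we have $\|\nabla^2U_\pm\|\le1/8+2\omega+\sqrt2/8\le1/2$. Moreover,
$$\mathbb E_0U_\pm\le-\vartheta\kappa+2\omega(\sqrt\kappa+\kappa)+\tfrac18,\qquad\operatorname{Var}_0U_\pm\le3\big(\vartheta\kappa/8+4\omega^2\kappa+\tfrac1{64}\big).$$
For small $\omega$, it follows that $\operatorname{Var}_0U_\pm\le1+\kappa$ and, by Fact 1(a), that $\mathbb E_0e^{U_\pm}\le e^{1-\vartheta\kappa/2}$.

The probability measures $d\gamma_\pm\propto e^{U_\pm}dP_0$ are Gaussian. For any event $F$, Cauchy–Schwarz and Fact 1(a) give
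$$P_0(F)^2\le\gamma_\pm(F)\,\mathbb E_0e^{U_\pm}\,\mathbb E_0e^{-U_\pm}\le\gamma_\pm(F)\,e^{2(1+\kappa)}.$$
By Lemma 1, Lemma 2 therefore applies to $L$ under $\gamma_\pm$ with $\ell\le C(1+\kappa)$. We use part (i) for aligned pairs and part (ii) for opposed pairs.

For $v\ge0$, we have $ve^{-v/x}\le xe^{-v/(2x)}=\frac12\int_v^\infty e^{-t/(2x)}dt$. With (5) and (6), this gives
$$\mathrm{Loss}\le e^{1-\vartheta\kappa/2}\sum_\pm\int_0^\infty e^{-t/(2x)}\gamma_\pm(|L|\le t)\,dt\le Ce^{-\vartheta\kappa/2}(1+\kappa)\frac{x^2}u\Lambda(\omega),$$
where the logarithm was bounded using $u/x\le1/\omega$. Since $x^2\le C\omega^2\kappa(1+\kappa)$, the right side is at most $C\omega^2\Lambda(\omega)\min(1,\sqrt\kappa)$. Lemma 1 completes the proof. ∎

**Lemma 4.** *Suppose $k\ge d_*$, and let $\omega$ be the least number for which $D=T-L$ satisfies (4). There is an event $G$, determined by $\hat K$, with $\mathbb P(G^c)\le C\eta$ and $\mathbb E[\omega^2\mathbf 1_G]\le C\eta$.*

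*Proof.* Put
$$N=\hat K-K,\qquad\delta=\|(K+\tau I)^{-1/2}N(K+\tau I)^{-1/2}\|,\qquad G=\{\delta\le1/2\}.$$
Fact 2 with $\Sigma=H$ gives $\mathbb E\delta^2\le C\eta$, and hence $\mathbb P(G^c)\le C\eta$. We work on $G$ and write $|W|_2=(\mathbb E[W^2\mathbf 1_G])^{1/2}$. Define
$$A_t=\Delta V_t^{-1},\quad E_t=a_tV_t^{-1/2}NV_t^{-1/2},\quad Y_t=\alpha V_t^{-1/2}NV_t^{-1/2},\quad J_t=(I+E_t)^{-1}.$$
Thus $J_t=V_t^{1/2}\hat V_t^{-1}V_t^{1/2}$. Since $a_t(K+\tau I)\preceq V_t$, we have $\|E_t\|\le\delta$, $\|J_t\|\le2$ and $\|J_t-I\|\le2\delta$. Fact 2 and (1) give
$$\mathbb E\|Y_t\|_F^2\le2(\operatorname{tr}\alpha KV_t^{-1})^2/k\le C\eta\|A_t\|_F^2.\tag{7}$$
Let $Q_t=V_t^{-1}\Delta V_t^{-1}$ and $F_t=V_t^{1/2}(\hat Q_t-Q_t)V_t^{1/2}=J_t(A_t+Y_t)J_t-A_t$. Then $\|F_t\|_F\le6\delta\|A_t\|_F+4\|Y_t\|_F$, so
$$\big|\|F_t\|_F\big|_2\le C\sqrt\eta\,\|A_t\|_F.\tag{8}$$

The eigenvalues of $A_t$ are $(\lambda_i-1)/(1+t(\lambda_i-1))$. Those with $\lambda_i\le2$ are at most $2|x_i|$ in absolute value. The others integrate over $t$ to $\log\lambda_i\le4\psi(\lambda_i)$. These bounds and a direct integration give
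$$\int_0^1\|A_t\|_F\,dt\le C(\sqrt\kappa+\kappa),\qquad\int_0^1t\|A_t\|_F^2\,dt=\sum_i\psi(\lambda_i)\le2\kappa.\tag{9}$$

Let $M=V_0^{-1}-V_1^{-1}=\int_0^1Q_t\,dt$, and define $\hat M$ likewise. We have $\log\det V_1-\log\det V_0=\int_0^1\operatorname{tr}(Q_tV_t)\,dt$, and the same identity holds with hats. Therefore
$$D=\tfrac12y^\top(\hat M-M)y+\mu^\top(\hat V_1^{-1}-V_1^{-1})\big(y-\tfrac\mu2\big)-\tfrac12\int_0^1\operatorname{tr}\big((\hat Q_t-Q_t)V_t\big)dt-\zeta,$$
where $\zeta=\frac12\int_0^1a_t\operatorname{tr}(\hat Q_t(\hat K'-K))\,dt$. We bound the three quantities in (4).

*Hessian.* Put $\Omega=V_0^{1/2}V_1^{-1/2}$, so that $\|\Omega\|^2\le\bar b$. Then
$$B=\nabla^2D=V_0^{1/2}(\hat M-M)V_0^{1/2}=(J_0-I)-\Omega(J_1-I)\Omega,$$
and $\|B\|\le C\delta$.

*Variance.* The identity $\hat V_j^{-1}-V_j^{-1}=-a_j\hat V_j^{-1}NV_j^{-1}$ gives
$$\hat M-M=-a_0\hat MNV_0^{-1}-a_0\hat V_1^{-1}NM+\alpha\hat V_1^{-1}NV_1^{-1}.$$
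Since $V_0^{1/2}MV_0^{1/2}=A_1$, this reads
$$B=-(A_1+B)E_0-\Omega J_1\Omega E_0A_1+\Omega J_1Y_1\Omega.$$
As $\|E_0\|\le1/2$, we obtain $\|B\|_F\le C\delta\|A_1\|_F+C\|Y_1\|_F$. Here $\|A_1\|_F^2=\sum_ix_i^2\le C\kappa$. The linear coefficient of $D$ is $\Omega(J_1-I)V_1^{-1/2}\mu$, whose norm is at most $C\delta\sqrt q$. Fact 1 and (7) now give $\mathbb E[\mathbf 1_G\operatorname{Var}_0D]\le C\eta\kappa$.

*Mean.* Since $V_t-V_0=t\Delta$,
$$\mathbb E_0D=-\tfrac12\int_0^1t\operatorname{tr}(F_tA_t)\,dt-\tfrac12\mu^\top(\hat V_1^{-1}-V_1^{-1})\mu-\zeta.$$
By (8), (9) and Minkowski's inequality, the first term has $|\cdot|_2$ norm at most $C\sqrt\eta\,\kappa$. The second is at most $\delta q\le2\delta\kappa$ in absolute value. Since $\hat K'$ is independent of $\hat K$, and $a_tK\preceq V_t$,
$$\mathbb E[\zeta^2\mid\hat K]=\frac1{2k}\Big\|\int_0^1a_tK^{1/2}\hat Q_tK^{1/2}dt\Big\|_F^2\le\frac1{2k}\Big(\int_0^1\|A_t+F_t\|_F\,dt\Big)^2.$$
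Using (8), (9) and $1/k\le3\eta\le3$, we get $|\zeta|_2\le C\sqrt\eta(\sqrt\kappa+\kappa)$. Together, these bounds give $|\omega|_2\le C\sqrt\eta$. ∎

**Proof of Theorem 1.** If $k<d_*$, then $\eta>1/3$, and (5) gives both loss bounds. Otherwise, apply Lemma 3 on $G$ and (5) off $G$. The function $\Lambda(\omega)$ is nonincreasing and $\omega^2\Lambda(\omega)$ is increasing, so $\omega^2\Lambda(\omega)\le(\omega^2+\eta)\Lambda(\sqrt\eta)$. Both loss bounds follow from Lemma 4. It remains to bound the last term in (1).

(a) Regard $r$ as a function of $\tau$, and let $h_i$ be the eigenvalues of $H$. By Cauchy–Schwarz,
$$\tau\frac{\partial\log r}{\partial\tau}=2\Big(\frac{\sum h_i^2}{\sum h_i}-\frac{\sum h_i^3}{\sum h_i^2}\Big)\le0.$$
For $t>0$, the matrix $\alpha KV_t^{-1}$ is a multiple of $K(K+\tau_tI)^{-1}$, where $\tau_t=b_t/a_t\ge\tau$. Hence $(\operatorname{tr}\alpha KV_t^{-1})^2\le r\|\alpha KV_t^{-1}\|_F^2\le r\|A_t\|_F^2$. This extends to $t=0$ by continuity, so $d_*\le3r$.

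(b) The number $v=a_t\nu_0+b_t$ does not depend on $t$. An eigenvalue $\nu$ of $K$ gives the eigenvalue $\alpha\nu/(a_t\nu+b_t)$ of $\alpha KV_t^{-1}$ and the eigenvalue $\alpha(\nu-\nu_0)/(a_t\nu+b_t)$ of $A_t$. The former is at most twice the latter if $\nu\ge2\nu_0$, and at most $2\alpha\nu_0/v$ otherwise. The latter has absolute value at least $\alpha\nu_0/(3v)$ if $|\nu-\nu_0|\ge\nu_0/2$. Thus $\|\alpha KV_t^{-1}\|_F^2\le(4+36/f)\|A_t\|_F^2$, and Cauchy–Schwarz gives $d_*\le1+n+40n/f$. ∎

**Corollary 1.** *For an aligned pair and $\epsilon,\pi\in(0,1/2)$, a Gaussian sketch with $O((r/\epsilon)\log(1/\pi))$ columns admits a test whose loss, conditional on the sketch, is at most $\epsilon\,\mathrm{Adv}^*$ with probability at least $1-\pi$.*

*Proof.* Run Algorithm 1 on an odd number, of order $\log(1/\pi)$, of disjoint blocks of $O(r/\epsilon)$ columns, and take a majority vote. Call a block good if its conditional loss is at most $\epsilon\,\mathrm{Adv}^*/4$. By Markov's inequality, each block is good with probability at least $7/8$. By Hoeffding's inequality, at least three quarters are good with probability at least $1-\pi$. In that case, wherever the vote differs from $\mathbf 1\{L>0\}$, at least a quarter of all blocks are good and also differ from it. Now apply (5). ∎

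## 3 Marker sketching: lower bounds

We draw $Z$ at random, so a lower bound on the average loss holds for some $Z$. Suppose $Z$ has independent, identically distributed centered Gaussian columns, and $m\ge s$. Given $S$, choose an orthogonal matrix $O$ whose first $s$ columns span a space containing the range of $S$. Then $ZO$ has the law of $Z$, is independent of $S$, and has the same GRM. We may therefore assume that *the test sees the first $s$ columns of $Z$*.

For integers $2\le p\le s$, let $\rho\sim\mathrm{Beta}\big(\frac{s-p+2}2,\frac{p-1}2\big)$, and define
$$R(p,s)=\sup_{t>0}\;2\,\mathbb E\big[\Phi(t)-\Phi(t\sqrt\rho)\big].$$

**Theorem 2.** *Let $2\le p\le\min(n,s)$. Then $R(p,s)>0.24(p-1)/(s+1)$. For every $R'<R(p,s)$, there are an association pair and an $m$ such that every oblivious sketch with $s$ columns and every sketched test have $\mathrm{Loss}>R'$ for some $Z$ of rank at most $p$.*

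*Conversely, if $s\ge n\ge2$, the Gaussian sketch admits a test with $\mathrm{Loss}\le R(n,s)$ for every $Z$ and every association pair.*

A sketch with fewer than $p$ columns can be padded to $p$ columns. Thus a loss of $\epsilon<0.08$ requires $s=\Omega(p/\epsilon)$, and the hard instances have $r\le p$.

*Proof.* Taking $t=1$ gives
$$R(p,s)\ge2\phi(1)\,\mathbb E(1-\sqrt\rho)\ge\phi(1)\,\mathbb E(1-\rho)=\phi(1)\frac{p-1}{s+1},$$
and $\phi(1)>0.24$.

For the lower bound, take $a_j=1$, $b_j=b$, $\mu_0=0$ and $\mu_1=2te_1$. Draw $\theta\sim\mathcal N(0,\sigma^2I_{p-1})$. Let $K_\theta$ be the covariance, given $\theta$, of $(\theta^\top x+\xi,\,x,\,0)\in\mathbb R^n$, where $(\xi,x)\sim\mathcal N(0,I_p)$. Give $Z$ independent $\mathcal N(0,K_\theta)$ columns.

As $m\to\infty$, $K\to K_\theta$ almost surely. By Fact 3, replacing $K$ by $K_\theta$ in the law of $y$ changes every average advantage by $o(1)$, uniformly over sketches and tests. After this replacement, the statistic $y_1-\theta^\top y_{2:p}$ shows that the average optimal advantage is at least $2\Phi(t)-1-o(1)$ as $b\to0$.

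Removing the residual noise from $y$ can only help a sketched test, since the test can add it back. Let $x_1,\dots,x_s$ and $x$ denote coordinates $2$ to $p$ of the observed columns and of the noiseless $y$. The posterior of $\theta$ is Gaussian with covariance $\Sigma=(\sum_ix_ix_i^\top+\sigma^{-2}I)^{-1}$. The observed columns and $x$ have the same law under both hypotheses. Given them, $y_1$ is normal with variance $1+x^\top\Sigma x$, and its two possible means differ by $2t$. The average advantage is thus at most
$$2\,\mathbb E\,\Phi\big(t/\sqrt{1+x^\top\Sigma x}\big)-1.$$
As $\sigma\to\infty$, $x^\top\Sigma x$ converges to Hotelling's ratio of independent variables $\chi^2_{p-1}/\chi^2_{s-p+2}$. So $(1+x^\top\Sigma x)^{-1}$ converges in law to $\rho$. Choosing $t$, $\sigma$, $b$ and $m$, in this order, proves the lower bound.

The converse is the calculation of Reed et al. (1974). Add independent $\mathcal N(0,b_0I)$ noise to each $\sqrt{a_0}\,g_i$ to obtain $s$ samples from $\mathcal N(0,V_0)$, with scatter matrix $W$. Use the sign of $\mu^\top W^{-1}(y-(\mu_0+\mu_1)/2)$. By linear invariance, assume $V_0=I$ and $\mu=2te_1$. Then $W^{-1}e_1$ is a positive multiple of $(1,-\hat\theta)$, where $\hat\theta$ regresses the first coordinate on the others. The conditional advantage is $2\Phi(t/\sqrt{1+\|\hat\theta\|^2})-1$, and $\|\hat\theta\|^2$ has the above Hotelling law with $p=n$. ∎

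**Theorem 3.** *(a) For every pair and every $Z$, the plug-in test has $\mathrm{Loss}\le9d/\sqrt s\le9n/\sqrt s$.*

*(b) Fix opposed variance components and let $\mu_0=\mu_1$. There are $c>0$ and $n_0$, depending on these components, with the following property. For all $n\ge n_0$ and $s\ge1$, there is an $m$ such that every oblivious sketch with $s$ columns and every sketched test have*
$$\mathrm{Loss}\ge c\min(1,n/\sqrt s)$$
*for some $Z$. If $n\to\infty$ and $s=o(n^2)$, the right side can be replaced by $1-o(1)$.*

*Proof.* (a) This is the standard comparison argument. The plug-in test is optimal for $\hat P_j=\mathcal N(\mu_j,\hat V_j)$, so its conditional loss is at most $2\sum_j\mathrm{TV}(P_j,\hat P_j)$. By Facts 2 and 3, each distance has mean at most $\frac32\sqrt{2/s}\,\operatorname{tr}(a_jKV_j^{-1})\le\frac32\sqrt{2/s}\,d$.

(b) Assume $\mu_0=0$. Let $m\ge\max(n,s)$ and $Z=\sqrt{\nu_0}\,G$, where $G$ has independent standard normal entries. Put $W=GG^\top/m$, $v=a_0\nu_0+b_0$ and $h_j=a_j\nu_0/v$. Then $0\le h_0<h_1<1$ and
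$$V_j=v\big(I+h_j(W-I)\big).$$

Write $G=[G_1,G_2]$, where $G_1$ consists of the $s$ observed columns. With independent standard normal vectors $u_1,u_2,e$,
$$y/\sqrt v=\sqrt{h_j/m}\,(G_1u_1+G_2u_2)+\sqrt{1-h_j}\,e.$$
Reveal $u_2$ to the test as well. Given $(G_1,u_2)$, the vector $y/\sqrt v$ is $\mathcal N(0,I+h_jE)$, where $E=(G_1G_1^\top+\|u_2\|^2I)/m-I$. We have $I+h_0E\succeq(1-h_0)I\succeq(h_1-h_0)I$ and
$$\mathbb E\|E\|_F^2=\frac{sn(n+1)+2n(m-s)}{m^2}.$$
By Fact 3, the average advantage of any sketched test is at most
$$\frac{3n}{\sqrt m}\sqrt{\frac sm+\frac1n}.\tag{10}$$

Now consider the optimal test. For $i\ne l$, the variable $mW_{il}^2$ has mean $1$ and second moment at most $9$, and disjoint index pairs give independent variables. By Chebyshev's inequality, $\|W-I\|_F^2\ge n^2/(2m)$ with probability $1-O(1/n)$. Gaussian concentration and $\mathbb E\|G\|\le\sqrt m+\sqrt n$ give $\|W\|\le9$ with probability at least $1-e^{-m/2}$. When both events hold,
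$$\sum_i(\lambda_i-1)^2\ge\frac{(h_1-h_0)^2n^2}{162\,m},\qquad\max_i\lambda_i\le\frac9{1-h_0}.\tag{11}$$

Take $m=A\max(s,n^2)$ for a large integer $A$. By Fact 3 and (11), the average optimal advantage is at least $c'n/\sqrt m$ for large $n$, with $c'$ independent of $A$. For large $A$ and $n$, the bound (10) is at most half of this. This proves the first claim.

If $s=o(n^2)$, take $m=\lceil n^{3/2}s^{1/4}\rceil$ instead. Then (10) tends to $0$, while $n^2/m\to\infty$. On the event (11), the Bhattacharyya bound gives
$$1-\mathrm{Adv}^*\le\prod_i\Big(\frac{2\sqrt{\lambda_i}}{1+\lambda_i}\Big)^{1/2}\le\exp\Big(-c\sum_i(\lambda_i-1)^2\Big)\to0.\qquad∎$$

**Proposition 1.** *If $n\to\infty$ and $2n\le s=o(n^{3/2})$, there are aligned pairs with $K=I$ on which the plug-in test has loss at least $1-o(1)$.*

*Proof.* Put $x=n/s$, so that $x\sqrt n\to\infty$. Take zero means, $(a_0,b_0)=(1,b)$ and $(a_1,b_1)=(1+x)(1,b)$. For each $n$, the error probabilities converge as $b\to0$, because $\hat K$ is almost surely invertible. It therefore suffices to treat $b=0$.

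The test $\|y\|^2>n(1+x/2)$ has advantage $1-o(1)$. The plug-in test chooses hypothesis 1 when $y^\top\hat K^{-1}y$ exceeds $n(1+x)\log(1+x)/x$, which is at most $n(1+x/2)$. Under $P_0$, this statistic has the law of $s\chi^2_n/\chi^2_{s-n+1}$, so it is at least $n(1+x-O_P(n^{-1/2}))$. The Type I error therefore tends to one. ∎

## 4 Sample sketching

Let $S_1\in\mathbb R^{s_1\times n}$, with $s_1\le n$, be drawn without reference to $\mu$ or $y$. In this section, tests may use $S_1$, $S_1y$, the parameters, and all of $Z$.

**Theorem 4.** *Consider association pairs with covariance $V$, and let $\Gamma=\|V\|\|V^{-1}\|$.*

*(a) For every $Z$ and all variance components, there is a $\mu$ for which every test has $\mathrm{Loss}\ge0.24(1-s_1/n)$.*

*(b) If $S_1$ has independent $\mathcal N(0,1/s_1)$ entries, the best test has $\mathrm{Loss}\le\Gamma(1-s_1/n)\mathrm{Adv}^*$. If $Z$ is seen only through $S_1ZS$, for an independent Gaussian marker sketch with $s\ge2$ columns, some test has $\mathrm{Loss}\le\big(\Gamma(1-s_1/n)+Cs_1/s\big)\mathrm{Adv}^*$.*

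*(c) If $s_1<n\le m$ and $S_1$ is also drawn without reference to $Z$, then for $a_j=b_j=1$ the loss of the best test has supremum $1$ over $Z$ and $\mu$.*

*Proof.* Write $\mu=2tV^{1/2}v$ with $\|v\|=1$. Let $\Pi$ be the orthogonal projection onto the range of $V^{1/2}S_1^\top$. Observing $S_1y$ is equivalent to observing $\Pi V^{-1/2}y$. The best advantage given $S_1$ is therefore $2\Phi(t\|\Pi v\|)-1$, whereas $\mathrm{Adv}^*=2\Phi(t)-1$.

(a) Take $t=1$ and $v$ uniform on the sphere, so that $\mathbb E\|\Pi v\|^2\le s_1/n$. By Jensen's inequality, the average loss is at least $2\Phi(1)-2\Phi(\sqrt{s_1/n})\ge\phi(1)(1-s_1/n)$.

(b) Let the columns of $U$ be an orthonormal basis of $\ker S_1$. Then
$$I-\Pi=V^{-1/2}U(U^\top V^{-1}U)^{-1}U^\top V^{-1/2}\preceq\|V\|\,V^{-1/2}UU^\top V^{-1/2}.$$
Since $\mathbb EUU^\top=(1-s_1/n)I$, we get $\mathbb E\|\Pi v\|^2\ge1-\Gamma(1-s_1/n)$. Concavity gives $2\Phi(t\|\Pi v\|)-1\ge\|\Pi v\|^2\mathrm{Adv}^*$, which proves the first claim.

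For the second claim, put $P=(S_1S_1^\top)^{-1/2}S_1$. Given $S_1$, the vector $Py$ follows an LMM with the same variance components and genotype matrix $PZ$, of rank at most $s_1$. Apply Theorem 1(a) to this model.

(c) A uniformly random unit vector almost surely lies outside the row space of $S_1$. By Fubini's theorem, some fixed unit vector $w$ has distance $\delta>0$ from that space almost surely. Take $K=\nu(I-ww^\top)$ and $\mu=2tw$, so that $Vw=w$ and $v=w$. Every unit vector $x$ in the row space has $x^\top Vx\ge1+\nu\delta^2$. Maximizing over such $x$,
$$\|\Pi v\|^2=\max_x\frac{(x^\top w)^2}{x^\top Vx}\le\frac1{1+\nu\delta^2}.$$
As $\nu\to\infty$, the best sketched advantage tends to $0$ by dominated convergence, while $\mathrm{Adv}^*=2\Phi(t)-1$. Now let $t\to\infty$. ∎
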